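# Minimax-Optimal Neural Contextual Bandits with Bonus-Trained Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider contextual bandits whose reward is a neural network with bounded output weights and unknown hidden weights. The activation, depth, width and context domain are arbitrary, and no tangent kernel approximation is made. We define an effective dimension $D_T$ for every such class. For i.i.d. contexts and at least $D_T$ arms, we prove that the minimax regret is $\sqrt{D_TT}$ up to logarithmic factors. The optimal algorithm uses a gradient-based bonus like that of NeuralUCB, but trains the hidden weights to maximize the bonus and not to fit the rewards. Consequently, learning features from rewards can gain only logarithmic factors in this regime. The characterization holds for every convex symmetric reward class. For arbitrary context sequences, the number of rounds needed grows at most polynomially. We show that, unlike for kernels, a polynomial increase is unavoidable even when the sequence is fixed in advance.

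## 1 Introduction

In a stochastic contextual bandit, an agent repeatedly sees $K$ arms described by feature vectors, plays one, and observes a noisy reward. It aims to earn nearly as much over $T$ rounds as if it knew the reward function.

Zhou, Li and Gu (2020) introduced NeuralUCB, which predicts rewards with a neural network and builds confidence bounds from its gradient. Their bound $\tilde O(\tilde d\sqrt T)$ involves neither the width nor an explicit polynomial factor in $K$. It depends instead on the effective dimension $\tilde d$ of the neural tangent kernel (NTK) and on the NTK norm of the reward. The bound can be vacuous (Deb et al., 2023), and an elimination variant improves it to $\tilde O(\sqrt{\tilde dT})$ (Kassraie and Krause, 2022). Both analyses keep the hidden weights close to their initial values. Zhou et al. left the theory beyond the NTK open.

Outside the kernel regime, the general bounds that avoid a polynomial dependence on $K$ multiply an exploration complexity by the entropy of the reward class (Russo and Van Roy, 2013; Foster et al., 2021b). The corresponding general lower bounds lack the entropy factor, which is typically a power of $T$ for network classes. These results therefore do not identify the optimal regret, or say how features should be learned to attain it.

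This paper answers both questions when there are many arms. The contributions are the following.

- We give an algorithm, NeuralMB, with regret $\tilde O(\sqrt{D_TT})$ for every architecture and every unknown context distribution. The bound has no entropy factor.
- We prove that every algorithm has regret $\tilde\Omega(\sqrt{T\min\{K,m,D_T\}})$ on rewards of width $m$. So every guarantee pays for the arms, the width or the effective dimension. For NeuralUCB itself, with any training procedure, two adaptively chosen arms already force regret $\tilde\Omega(\sqrt{T\min\{m,D_T\}})$.
- We show that adversarial contexts increase the number of rounds needed at most polynomially, and that for some classes a polynomial increase does occur.

**Notation:** We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. For a sequence $S$, removing its $i$-th entry gives $S_{-i}$. The letter $C$ denotes absolute constants. The symbols $\tilde O,\tilde\Omega$ hide powers of $\log T$ and $\log K$.

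## 2 Problem Setting

Let $\mathcal X$ be the context domain. We take it to be countable to avoid questions of measurability. At round $t\in[T]$ the agent sees a *menu* $A_t=(x_{t,1},\dots,x_{t,K})\in\mathcal X^K$, plays an arm $a_t$, and receives
$$r_t=h(x_{t,a_t})+\xi_t .$$
Given everything that precedes it, $\xi_t$ is centered and $1$-sub-Gaussian. The regret is
$$R_T=\mathbb E\sum_{t=1}^T\Big[\max_a h(x_{t,a})-h(x_{t,a_t})\Big].$$

An *architecture* is a family of units $\phi(\cdot;w):\mathcal X\to[-1,1]$ whose restrictions to any finite subset of $\mathcal X$ form a closed set. This holds whenever $\phi$ is continuous in $w$ and $w$ ranges over a compact set. A unit may be a neuron, an attention head, or an entire deep network. Define
$$\mathcal F_m=\Big\{\sum_{j=1}^m c_j\phi(\cdot;w_j):\ \|c\|_1\le1\Big\},\qquad \mathcal F=\bigcup_{m\ge1}\mathcal F_m .$$
The agent knows the architecture and that $h\in\mathcal F$.

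For single neurons, $\mathcal F$ is the variation-norm ball of finite networks, a standard model of feature learning (Bach, 2017; Chizat and Bach, 2018). In general $\mathcal F$ is convex and symmetric. Conversely, any convex symmetric class of $[-1,1]$-valued functions with closed finite restrictions has this form, with its own members as units.

## 3 The NeuralMB Algorithm

NeuralMB ("maximal bonus") has two parts. One attaches a prediction and a bonus to a context. The other decides where data are collected.

**Training.** Let $\theta=(\mu_j,w_j)_{j\le m}$ consist of hidden weights $w_j$ and a probability vector $\mu$. The network $\sum_jv_j\sqrt{\mu_j}\,\phi(x;w_j)$ has gradient
$$g(x;\theta)=\big(\sqrt{\mu_j}\,\phi(x;w_j)\big)_{j\le m}$$
with respect to its output layer $v$.

> **Algorithm 1** MaxBonus$(x,S,r)$
>
> **Input:** a context $x$, past contexts $S=(x_1,\dots,x_n)$, their rewards $r\in\mathbb R^n$.
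>
> 1. Let $Z(\theta)=I+\sum_ig(x_i;\theta)g(x_i;\theta)^\top$.
> 2. Among networks of width $n+1$, choose $\theta$ to maximize $g(x;\theta)^\top Z(\theta)^{-1}g(x;\theta)$. Call the maximum $b(x|S)^2$.
> 3. **Return** the prediction $g(x;\theta)^\top Z(\theta)^{-1}\sum_ir_ig(x_i;\theta)$ and the bonus $b(x|S)$.

**Learning.** Put $J=\lceil\log_2K\rceil+1$ and $\gamma=\sqrt{1+2\log(2KT^2)}$. Epoch $e=1,2,\dots$ consists of $J$ blocks of $2^e$ rounds each. Let $S_{e,j}$ and $r_{e,j}$ be the contexts played and the rewards received in block $j$ of epoch $e$.

For any menu $A=(x_1,\dots,x_K)$, define sets of arms recursively, starting from $\mathcal C_1(A)=[K]$.

- *Halving.* Let $\mathcal C_{e,1}=\mathcal C_e$. For $j<J$, let $\mathcal C_{e,j+1}$ consist of the $\lceil|\mathcal C_{e,j}|/2\rceil$ arms of $\mathcal C_{e,j}$ with the **largest** bonuses $b(x_a|S_{e,j})$, with ties broken by index. Then $|\mathcal C_{e,J}|=1$.
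- *Estimation.* For $a\in\mathcal C_e$, let $j$ be the last index with $a\in\mathcal C_{e,j}$. Set $(\hat h_e(a),b_e(a))=\mathrm{MaxBonus}(x_a,S_{e,j},r_{e,j})$.
- *Elimination.* Let $\mathcal C_{e+1}$ consist of those $a\in\mathcal C_e$ with
$$\hat h_e(a)+\gamma b_e(a)\ge\max_{a'\in\mathcal C_e}\big[\hat h_e(a')-\gamma b_e(a')\big].$$

> **Algorithm 2** NeuralMB
>
> For $t=1,\dots,T$, with round $t$ lying in block $j$ of epoch $e$:
>
> 1. Observe $A_t$ and compute $\mathcal C_{e,j}(A_t)$ from the completed blocks.
> 2. Play a uniformly random arm $a_t\in\mathcal C_{e,j}(A_t)$.
> 3. Append $x_{t,a_t}$ to $S_{e,j}$ and $r_t$ to $r_{e,j}$.

**Comparison with Existing Algorithms.** For fixed $\theta$, Algorithm 1 is ridge regression on the output layer, with the NeuralUCB bonus restricted to that layer as in Xu et al. (2022). Those algorithms choose $\theta$ by fitting the rewards, while NeuralUCB$_0$ of Zhou et al. leaves it at initialization. Here $\theta$ moves freely, but depends only on $x$ and $S$. Rewards enter through a linear prediction, and affect later features only by changing which contexts are played.

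**A Variant of NeuralMB** for arbitrary contexts is given in Appendix C.

## 4 Regret Analysis

The complexity of an architecture is measured by the bonus each context receives from all the others.

**Definition 4.1.** The *leave-one-out effective dimension* is
$$D_T=\max\Big\{1,\ \sup_{n\le T}\ \sup_{S=(x_1,\dots,x_n)\in\mathcal X^n}\ \sum_{i=1}^nb(x_i|S_{-i})^2\Big\}.$$

**Remark 4.2.** If $\mathcal F$ is the unit ball of a reproducing kernel Hilbert space (RKHS) whose kernel is bounded by $1$, then the inner sum is at most $2\log\det(I+H)$, where $H$ is the Gram matrix of $S$. Thus $D_T$ extends $\tilde d$ up to a logarithm. If the units are $1$-Lipschitz on the unit ball of $\mathbb R^d$, as are ReLU networks of any depth with spectral norms at most one, then $D_T\le CT^{d/(d+2)}$. See Appendix A.1.

**Assumption 4.3.** Each menu $A_t$ is drawn, independently of the past, from a fixed unknown distribution on $\mathcal X^K$.

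The arms within a menu may be arbitrarily dependent. No density or diversity condition is imposed.

**Theorem 4.4.** Fix any architecture and any domain.

(a) Under Assumption 4.3, for every $K$ and every $h\in\mathcal F$, NeuralMB satisfies
$$R_T\le45\,\gamma J\sqrt{D_TT}.$$

(b) Let $k$ be an integer with $2\le k\le\min\{K,\ m,\ D_T/(64\log(eT))\}$. There is a menu such that, if it is shown in every round and the noise is standard Gaussian, every algorithm has
$$R_T\ge\sqrt{kT}/20$$
for some $h\in\mathcal F_m$.

Taking $k=\lfloor D_T/(64\log(eT))\rfloor$ gives the minimax rate.

**Corollary 4.5.** Suppose $\min\{K,m\}\ge D_T/\log(eT)\ge128$. The minimax regret over $\mathcal F_m$ under Assumption 4.3 satisfies
$$\frac1{200}\sqrt{\frac{D_TT}{\log(eT)}}\ \le\ R_T^*\ \le\ 45\,\gamma J\sqrt{D_TT}.$$

If instead $D_T<128\log(eT)$, the regret of NeuralMB is already $\tilde O(\sqrt T)$.

**Remark 4.6.** In supervised learning, fitting the hidden layer to the labels can be exponentially better than using fixed features (Barron, 1993; Bach, 2017). With few arms, reductions to regression inherit such gains (Foster and Rakhlin, 2020). With many arms, Corollary 4.5 shows that no method improves on NeuralMB by more than logarithmic factors. This holds on every domain and at every growth rate of $D_T$. In particular it covers $D_T\gg\sqrt T$, where a bound of the form $D_T\sqrt T$ says nothing.

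**Remark 4.7.** The results also apply to two other models.

- *Misspecification.* The functions $(\phi+\zeta s)/(1+\zeta)$, with $s:\mathcal X\to[-1,1]$ arbitrary, form an architecture. So Corollary 4.5 determines the many-armed minimax regret under uniform misspecification, separately for each kernel or network class.
- *Weight decay.* Let the units be depth-$L$ ReLU networks of a fixed width, $L\ge2$, whose layers have Frobenius norm at most one. If also $k^{L-1}\le5D_T/\log(eT)$, the hard rewards in Theorem 4.4(b) are wider networks satisfying the same norm constraints (Appendix A.1).

**Remark 4.8.** By Lemma 5.1 below, Algorithm 1 solves a convex problem in $n$ variables. Each subgradient requires the single unit most correlated with a signed weighting of the contexts. Solving to accuracy $1/T$, and reporting the attained value as the squared bonus, only replaces $D_T$ by $D_T+1$ in the proof. So polynomially many calls to this oracle suffice. The oracle itself can be computationally hard (Bach, 2017).

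Call an algorithm *index-based* if it plays the arm maximizing a function $U_t:\mathcal X\to\mathbb R$ determined by its initialization and by the contexts played and rewards received so far. Ties are broken by a fixed order on $\mathcal X$. NeuralUCB has this form for every network, training procedure and tuning.

**Corollary 4.9.** Let $2\le k\le\min\{m,D_T/(64\log(eT))\}$ and $K=2$. For every index-based algorithm there are $h\in\mathcal F_m$ and an adaptive adversary, which knows the initialization, such that $R_T\ge\sqrt{kT}/20$.

We now remove Assumption 4.3.

**Theorem 4.10.** Let $N\ge2$ and $\Lambda=\min\{\log(2|\mathcal X|),\,D_N\log(2N)\}$. For every $K$, every $h\in\mathcal F$ and adaptively chosen menus, the algorithm of Appendix C satisfies
$$R_T\le C\,T\sqrt{D_N/N}+C\,D_N\sqrt{T\Lambda\log(2N)}.$$

Thus the optimal average regret for $N$ i.i.d. rounds is attainable against any adversary, up to logarithms, in $ND_N\Lambda\log(2N)$ rounds. Since $D_N\le N$, this is polynomial in $N$ on every domain. It is $\tilde O(N^2)$ on domains of polynomial size.

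For kernels, a context sequence fixed in advance costs only logarithmic factors (Valko et al., 2013). This fails for general architectures.

**Theorem 4.11.** Let $M,K$ be positive integers with $K\ge64M^2\log^2(2MK)$. There is an architecture on a domain of size $MK$ such that
$$D_N\le10K+4NM/\sqrt K\quad\text{for all }N,$$
together with a fixed sequence of $T=MK$ menus on which every algorithm has $R_T\ge T/8$ for some $h\in\mathcal F$.

With $K=M^4$, the regret is $\tilde O(T^{9/10})$ for every context distribution and $\Omega(T)$ on the fixed sequence. With $M=\sqrt K/\mathrm{polylog}\,K$, vanishing average regret takes $\tilde O(K)$ i.i.d. rounds but $\tilde\Omega(K^{3/2})$ adversarial rounds.

## 5 Proof of Main Result

The proof of Theorem 4.4 must overcome three difficulties.

- Confidence sets built by covering $\mathcal F$ introduce its entropy, which the bound may not contain.
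- The features change with every query, so there is no fixed design matrix and no elliptical potential argument.
- $D_T$ controls the bonus of a *typical* played context, whereas regret depends on the *worst* arm in a menu.

The following lemmas, proved in Appendix B, address them. The first identifies Algorithm 1 with the best linear estimate over the whole class.

**Lemma 5.1.** For $x\in\mathcal X$ and $S=(x_1,\dots,x_n)$, let
$$Q(\alpha)=\max_{f\in\mathcal F}\Big(f(x)-\sum_i\alpha_if(x_i)\Big)^2+\|\alpha\|^2 ,$$
and let $\alpha(x|S)$ be its unique minimizer. The maximum in Algorithm 1 is attained, $b(x|S)^2=\min Q\le1$, and the prediction equals $\langle\alpha(x|S),r\rangle$. Moreover:

(i) every $f\in\mathcal F$ satisfies $f(x)^2\le b(x|S)^2\big(1+\sum_if(x_i)^2\big)$;

(ii) some $f\in\mathcal F$ satisfies $f(x)=b(x|S)$ and $\sum_if(x_i)^2\le1$.

In the next two lemmas, $t$ is a round of epoch $e+1$, and all sets and estimates refer to the menu $A_t$. Halving turns control of the typical arm into control of the worst arm.

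**Lemma 5.2.** $\ \mathbb E\max_{a\in\mathcal C_e}b_e(a)^2\le2JD_T/2^e$.

**Lemma 5.3.** With probability at least $1-1/T$, we have $|\hat h_{e'}(a)-h(x_{t,a})|\le\gamma b_{e'}(a)$ for all $e'\le e$ and all $a\in\mathcal C_{e'}$.

The last lemma shows that a class with large $D_T$ contains a nearly unstructured multi-armed bandit.

**Lemma 5.4.** Let $2\le k\le D_T/(64\log(eT))$ and $\varepsilon^2=k/(10T)$. There are distinct contexts $x_1,\dots,x_k$ and functions $h_1,\dots,h_k\in\mathcal F_k$ such that, for every $i$,
$$h_i(x_i)=\varepsilon,\qquad\sum_{j\ne i}h_i(x_j)^2\le\frac{\varepsilon^2}4,\qquad\sum_{j\ne i}h_j(x_i)^2\le\frac{\varepsilon^2}4 .$$
The output weights $c$ of each $h_i$ satisfy $\|c\|_1^2\le k\log(eT)/(5D_T)$.

*Proof of Theorem 4.4(a).* Fix a round $t$ in epoch $e+1$ and an optimal arm $a^*$ of $A_t$. On the event of Lemma 5.3, the upper bound of $a^*$ is at least every lower bound in each epoch $e'\le e$. Hence $a^*\in\mathcal C_{e+1}$. Since $a_t\in\mathcal C_{e+1}$ as well,
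$$h(x_{t,a_t})+2\gamma b_e(a_t)\ge\hat h_e(a_t)+\gamma b_e(a_t)\ge\hat h_e(a^*)-\gamma b_e(a^*)\ge h(x_{t,a^*})-2\gamma b_e(a^*).$$
By Lemma 5.2 and Jensen's inequality, the expected regret of this round is at most $4\gamma\sqrt{2JD_T/2^e}+2/T$.

Epoch $e+1$ has at most $2J2^e$ rounds, and it starts only if $J2^e\le T$. Epoch $1$ contributes at most $4J$. Therefore
$$R_T\le4J+2+8\gamma J\sqrt{2D_T}\sum_{e:\,J2^e\le T}\sqrt{J2^e}\ \le\ 6J+\frac{8\sqrt2}{1-2^{-1/2}}\,\gamma J\sqrt{D_TT}.$$
The fraction is less than $39$, and $\gamma,D_T\ge1$. ∎

*Proof of Theorem 4.4(b).* Offer the contexts of Lemma 5.4, repeating one of them if $K>k$. Let $n_j$ be the number of plays of $x_j$. Let $P_i$ be the law of the interaction under reward $h_i$, and $P_0$ its law under reward $0$. The chain rule for relative entropy gives
$$\frac1k\sum_i\mathrm{KL}(P_0\|P_i)=\frac1{2k}\sum_j\mathbb E_0[n_j]\sum_ih_i(x_j)^2\le\frac{5T\varepsilon^2}{8k}=\frac1{16}.$$
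By the inequalities of Pinsker and Jensen,
$$\frac1k\sum_i\mathbb E_i[n_i]\le\frac Tk+\frac T{\sqrt{32}}\le0.68\,T.$$
Under $h_i$, every context other than $x_i$ has reward at most $\varepsilon/2$. The regret averaged over $i$ is thus at least $0.16\,\varepsilon T\ge\sqrt{kT}/20$. ∎

## 6 Related Work

**Contextual Bandits.** The closest results concern RKHS balls. Valko et al. (2013) obtain regret $\tilde O(\sqrt{\tilde dT})$, and Ma and Scarlett (2026) prove a lower bound for general kernels that matches up to logarithms. Corollary 4.5 removes the Hilbert structure. Misspecified kernels are studied by Maran and Szepesvári (2026). Jin (2026) shows that *adaptive* menus cost a polynomial factor already for linear rewards, whereas Theorem 4.11 uses a fixed sequence.

For general classes, exploration has been measured by the eluder dimension (Russo and Van Roy, 2013), by star numbers and disagreement coefficients (Hanneke and Yang, 2015; Foster et al., 2021a), and by the decision-estimation coefficient (Foster et al., 2021b). For convex classes, the last of these is tight up to the logarithm of the number of decisions (Foster et al., 2022). With contexts, a decision is an entire policy, so this gap can be polynomial in $T$.

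The quantity $D_T$ is a regularized form of the total sensitivity of Langberg and Schulman (2010), which Wang et al. (2020) related to the eluder dimension. Ruan et al. (2021) combine elimination with experimental design over random menus in the linear case. Our halving rule replaces their design step. Its analysis uses an exchangeability argument in the spirit of Clarkson (1995).

**Neural Networks.** Dong et al. (2021) and Foster et al. (2021b) show by explicit constructions that ReLU rewards with large action sets can require exponentially many rounds. Our results do not avoid this. They show that such constructions are, up to logarithms, the only obstruction for any architecture.

Lemma 5.1 is a network form of a classical duality behind the near-optimality of linear estimates over convex symmetric sets (Ibragimov and Khasminskii, 1985; Donoho, 1994). Chen et al. (2023) develop related dualities for Barron spaces. Without noise or contexts, optimization over such sets is known to be as hard as uniform approximation (Wasilkowski, 1984; Novak, 1988).

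## 7 Conclusion

With i.i.d. contexts and many arms, one effective dimension determines the minimax regret of every architecture up to logarithms. The rate is attained by training the hidden weights on the exploration bonus alone.

Three questions remain. For $K\ll D_T$, our bounds only place the regret between $\sqrt{KT}$ and $\sqrt{D_TT}$. For adversarial contexts on domains of polynomial size, the worst-case exponent in the number of rounds lies between $3/2$ and $2$. Finally, we do not know when gradient ascent can replace exact maximization of the bonus.

## Appendix A: Proof of Additional Results in Section 4

### A.1 Verification of Remarks 4.2 and 4.7

For an RKHS ball, $\min Q$ is the kernel ridge variance with regularization $1$. Removing contexts can only increase $\min Q$, and $u\le2\log(1+u)$ on $[0,1]$. Hence
$$\sum_ib(x_i|S_{-i})^2\le2\sum_i\log\big(1+b(x_i|x_1,\dots,x_{i-1})^2\big)=2\log\det(I+H).$$

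For Lipschitz units, split the ball into at most $(C/\rho)^d$ cells of diameter $\rho$. In a cell containing $u\ge2$ entries of $S$, averaging the other entries gives $b^2\le\rho^2+1/(u-1)$. An entry alone in its cell has $b^2\le1$. So $D_T\le T\rho^2+2(C/\rho)^d$, and we take $\rho=CT^{-1/(d+2)}$.

For Remark 4.7, place the $k$ units of $h_i$ side by side. Multiply each layer of unit $j$ by $|c_j|^{1/L}$, and put the sign of $c_j$ in its last layer. The resulting network computes $h_i$. By Hölder's inequality and Lemma 5.4, each of its layers has squared Frobenius norm at most
$$\sum_j|c_j|^{2/L}\le\big(k^{L-2}\|c\|_1^2\big)^{1/L}\le1.$$

### A.2 Proof of Corollary 4.9

Run the index rule on the $k$-armed menu of Theorem 4.4(b), and choose $h_i$ on which its regret is at least $\sqrt{kT}/20$. In the two-armed problem, the adversary offers $x_i$ together with the maximizer of $U_t$ over $\{x_1,\dots,x_k\}$. By induction, the contexts played and the rewards are the same in both problems. The best available reward is also the same. ∎

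### A.3 Proof of Theorem 4.11

**Construction.** Let $\mathcal X=[M]\times[K]$, and call the first coordinate the *stage*. Write $y\prec x$ if $y$ has a strictly smaller stage than $x$. Put
$$\kappa=M/\sqrt K,\qquad\eta=\sqrt\kappa/M,\qquad\delta^2=8\log(2MK)/K .$$
The hypothesis gives $M\delta\le\sqrt\kappa$, $K\ge30$ and $\kappa\le1/16$. For signs $s_{xy}\in\{\pm1\}$ chosen below, the units are
$$f_c(x)=\frac{c_x}2+\frac\eta2\sum_{y\prec x}s_{xy}c_y ,$$
where $c\in\mathbb R^{\mathcal X}$ has $\ell_1$ norm at most $1$ on each stage. They are bounded by $1$ and form a compact convex symmetric set, which is therefore $\mathcal F$.

**Choice of signs.** For a set $E$ of $K$ contexts, call $x$ *early* if $x\prec z$ for all $z\in E$. For early $x$ define
$$\rho_E(x,y)=\frac1K\sum_{z\in E:\,y\prec z}s_{zx}s_{zy},$$
so that $\rho_E(x,x)=1$. Call an early $x$ *bad* if it has a *witness* $y\ne x$ with $|\rho_E(x,y)|>\delta$. We claim that the signs can be chosen so that every $E$ has fewer than $3K$ bad contexts.

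Suppose some $E$ has $3K$ bad contexts, and join each to one witness. Every subgraph of this graph has at most as many edges as vertices, so the graph is $3$-colorable. Hence there is a set $B$ of $K$ bad contexts whose chosen witnesses lie outside $B$.

Now take independent uniform signs, and fix $E$, $B$ and the witnesses. Given the signs $s_{zy}$ with $y\notin B$, the $K$ witness events are independent. By Hoeffding's inequality, each has probability at most $2e^{-K\delta^2/2}=2(2MK)^{-4}$. There are at most $(MK)^{3K}$ choices of $E$, $B$ and witnesses, so a union bound proves the claim.

**Bound on $D_N$.** Take a sequence $S$ of length at most $N$. All copies of one context together contribute at most $2$ to the sum in Definition 4.1, by averaging over the other copies as in Appendix A.1. So we may assume that $S$ has more than $K$ distinct contexts.

Let $E$ consist of $K$ of them with the highest stages. At most $2K$ distinct contexts of $S$ are not early, and fewer than $3K$ are bad. Together these contribute at most $10K$.

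For any other entry $x$, put weight $\alpha_z=s_{zx}/(\eta K)$ on one copy of each $z\in E$. Then $\|\alpha\|^2=\kappa$, and
$$\sum_{z\in E}\alpha_zf_c(z)=\frac1{2\eta K}\sum_{z\in E}s_{zx}c_z+\frac12\sum_y\rho_E(x,y)c_y .$$
Since $\|c\|_1\le M$, this differs from $f_c(x)$ by at most
$$\tfrac12\big(\eta M+M/(\eta K)+M\delta\big)\le\tfrac32\sqrt\kappa .$$
By Lemma 5.1, the squared bonus of this entry is at most $4\kappa$. Thus $D_N\le10K+4\kappa N$.

**Lower bound.** For $j=1,\dots,M$ in turn, show the menu $\{j\}\times[K]$ for $K$ rounds, with standard Gaussian noise. On stage $j$, let $c$ be the indicator of an arm $i_j$, where $i_1,\dots,i_M$ are independent and uniform.

Rewards before stage $j$ do not depend on $i_j$. Condition on that history and on $i_1,\dots,i_{j-1}$. The mean rewards in stage $j$ are then known offsets, each of size at most $\sqrt\kappa/2\le1/8$, plus $1/2$ on arm $i_j$. So every other arm has gap at least $1/4$.

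The relative entropy from the offsets-only model to the true model, averaged over $i_j$, is $1/8$. As in the proof of Theorem 4.4(b), arm $i_j$ is played at most $1+K/4\le K/2$ times in expectation. Each stage therefore costs at least $K/8$. ∎

## Appendix B: Proof of Lemmas in Section 5

### B.1 Proof of Lemma 5.1

For a unit $w$, let
$$Q_w(\alpha)=\Big(\phi(x;w)-\sum_i\alpha_i\phi(x_i;w)\Big)^2+\|\alpha\|^2 .$$
Then $Q=\max_wQ_w$, a maximum over a compact family of strongly convex quadratics. So $Q$ has a unique minimizer $\alpha^*$, and $Q(\alpha^*)\le Q(0)\le1$.

For a network $\theta$, let $G$ have columns $g(x_i;\theta)$, and write $g=g(x;\theta)$ and $Z=I+GG^\top$. The function
$$Q_\theta(\alpha)=\sum_j\mu_jQ_{w_j}(\alpha)=\|g-G\alpha\|^2+\|\alpha\|^2$$
has unique minimizer $G^\top Z^{-1}g$ and minimum $g^\top Z^{-1}g$. Therefore
$$g^\top Z^{-1}g\le Q_\theta(\alpha^*)\le Q(\alpha^*).\tag{1}$$

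By Danskin's theorem, $0$ lies in the convex hull of the gradients $\nabla Q_w(\alpha^*)$ over units with $Q_w(\alpha^*)=Q(\alpha^*)$. By Carathéodory's theorem, $n+1$ such units suffice. These units and their convex weights form a network for which both inequalities in (1) are equalities. Hence $b(x|S)^2=Q(\alpha^*)$.

For any maximizing network, equality in (1) forces $\alpha^*=G^\top Z^{-1}g$. So its prediction is $\langle\alpha^*,r\rangle$.

Part (i) follows by writing $f(x)=\big(f(x)-\sum_i\alpha_i^*f(x_i)\big)+\sum_i\alpha_i^*f(x_i)$ and applying the Cauchy–Schwarz inequality.

For (ii), write $b=b(x|S)$ and take $f=0$ if $b=0$. Otherwise use a maximizing network, and set $v=Z^{-1}g/b$ and $f=\langle v,g(\cdot;\theta)\rangle$. Then $f(x)=b$ and
$$\|v\|^2+\sum_if(x_i)^2=v^\top Zv=1 .$$
Finally $\sum_j|v_j|\sqrt{\mu_j}\le\|v\|\le1$, so $f\in\mathcal F$. ∎

### B.2 Proof of Lemma 5.2

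If $x_0,\dots,x_n$ are i.i.d. from any distribution, exchangeability and Definition 4.1 give
$$\mathbb E\,b(x_0|x_1,\dots,x_n)^2\le\frac{D_{n+1}}{n+1}.\tag{2}$$

Let $V_j$ be the average of $b(x_{t,a}|S_{e,j})^2$ over $a\in\mathcal C_{e,j}(A_t)$. Condition on the history before block $j$ of epoch $e$. This fixes the map $A\mapsto\mathcal C_{e,j}(A)$. The $2^e$ entries of $S_{e,j}$ and the context of a uniformly random arm of $\mathcal C_{e,j}(A_t)$ are then i.i.d. Since $2^e+1\le T$, inequality (2) yields $\mathbb EV_j\le D_T/2^e$.

Take $a\in\mathcal C_e$, and let $j$ be the last index with $a\in\mathcal C_{e,j}$. If $j<J$, at least half of the arms in $\mathcal C_{e,j}$ have bonus at least $b_e(a)$ given $S_{e,j}$, so $b_e(a)^2\le2V_j$. If $j=J$, then $b_e(a)^2=V_J$. Thus $\max_ab_e(a)^2\le2\sum_{j\le J}V_j$, and taking expectations finishes the proof. ∎

### B.3 Proof of Lemma 5.3

Fix $e'\le e$ and $a\in[K]$. Condition on the history before epoch $e'$, on the menus and internal random draws of epoch $e'$, and on $A_t$.

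Halving does not use the rewards of the current epoch. So the conditioning determines whether $a\in\mathcal C_{e'}$, which block is used for $a$, and the weights $\alpha$. Later menus and draws are independent of the past, so each noise variable of the epoch remains centered and $1$-sub-Gaussian given the earlier ones.

Let $u=\sqrt{2\log(2KT^2)}$. Then $|\sum_i\alpha_i\xi_i|\le u\|\alpha\|$ except with probability $1/(KT^2)$. On this event, Lemma 5.1 and the Cauchy–Schwarz inequality give
$$|\hat h_{e'}(a)-h(x_{t,a})|\le\Big|h(x_{t,a})-\sum_i\alpha_ih(x_i)\Big|+u\|\alpha\|\le\sqrt{1+u^2}\;b_{e'}(a).$$
A union bound over at most $KT$ pairs $(e',a)$ completes the proof. ∎

### B.4 Proof of Lemma 5.4

Put $\Delta=D_T/(2\log(eT))$, so that $k\le\Delta/32$. Choose a sequence $S$ of length at most $T$ whose bonuses $b_i=b(x_i|S_{-i})$ satisfy $\sum_ib_i^2\ge D_T/2$, and order it so that $b_1\ge b_2\ge\cdots$. Since $\sum_{i\le T}1/i\le\log(eT)$, some index $n$ has $nb_n^2\ge\Delta$. It follows that $n\ge\Delta\ge2k$ and $b_n^2\ge\Delta/T\ge\varepsilon^2$.

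For $i\le n$, take $f_i$ from Lemma 5.1(ii) for the pair $(x_i,S_{-i})$, and set $h_i=(\varepsilon/b_i)f_i\in\mathcal F$. Then $h_i(x_i)=\varepsilon$ and $\sum_{j\ne i}h_i(x_j)^2\le\varepsilon^2/b_n^2$. The output weights of $h_i$ satisfy
$$\|c\|_1^2\le\frac{\varepsilon^2}{b_n^2}\le\frac k{10\Delta}=\frac{k\log(eT)}{5D_T}.$$

A uniformly random $2k$-subset of $[n]$ contains a given pair with probability at most $(2k/n)^2$. So some such subset $I$ satisfies
$$\sum_{i,j\in I,\ i\ne j}h_i(x_j)^2\le\frac{4k^2\varepsilon^2}{nb_n^2}\le\frac{k\varepsilon^2}8 .$$
Fewer than $k/2$ rows and fewer than $k/2$ columns of this off-diagonal array have sum greater than $\varepsilon^2/4$. Discard their indices and keep $k$ of the rest. The retained contexts are distinct, because $h_i(x_j)\le\varepsilon/2<h_i(x_i)$ for $j\ne i$.

It remains to reduce the width. Suppose $h_i$ uses more than $k$ units. Their restrictions to the $k$ retained contexts are linearly dependent. Move the output weights along this dependence, in a direction that does not increase $\|c\|_1$, until one weight vanishes. Repeating this gives a member of $\mathcal F_k$ with the same $k$ values. ∎

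## Appendix C: A Variant of NeuralMB

This section proves Theorem 4.10. Write $D=D_N$ and $\epsilon=5\sqrt{D/N}$. We first show that $D$ controls the entropy of $\mathcal F$.

**Lemma C.1.** There is a finite $\mathcal G\subset\mathcal F$ with $\log(2|\mathcal G|)\le CD\Lambda\log(2N)$ such that every $f\in\mathcal F$ is uniformly within $9\epsilon$ of a member of $\mathcal G$.

*Proof.* Let $n=\lceil4D\rceil-1\le4D$.

*Step 1.* We claim that every finite nonempty $Y\subset\mathcal X$ contains points $y_1,\dots,y_n$, possibly repeated, such that at least half of the $y\in Y$ admit $\beta(y)\in\mathbb R^n$ with
$$\|\beta(y)\|^2\le2,\qquad\sup_{f\in\mathcal F}\Big|f(y)-\sum_i\beta_i(y)f(y_i)\Big|\le\epsilon.\tag{3}$$

If $n+1>N$, then $\epsilon>1$ and $\beta=0$ works. Otherwise let $u=\lfloor N/(n+1)\rfloor\ge N/(10D)$. Draw $y_0,\dots,y_n$ independently and uniformly from $Y$, and form a sequence with $u$ copies of each.

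Let $b'$ be the leave-one-out bonus of one copy of $y_0$. By symmetry, $\mathbb E[ub'^2]\le D/(n+1)\le1/4$. So $ub'^2\le1/2$ with probability at least $1/2$.

Let $b$ be the bonus of $y_0$ given only the copies of $y_1,\dots,y_n$. Take the function supplied for $b$ by Lemma 5.1(ii), and apply Lemma 5.1(i) for $b'$ to it. On the event above,
$$b^2\le b'^2\big(2+(u-1)b^2\big)\le\frac1u+\frac{b^2}2 .$$
Hence $b^2\le2/u\le\epsilon^2$. Summing the optimal weights over the copies of each $y_i$ gives (3) for $y_0$, since $\|\beta\|^2\le ub^2\le2$. Fixing a favorable draw of $y_1,\dots,y_n$ proves the claim.

*Step 2.* Let $\mathrm{dist}(x,x')=\sup_{f\in\mathcal F}|f(x)-f(x')|$. Suppose the points of a finite set $Y$ have pairwise distances greater than $3\epsilon$. By (3), the vectors $\beta(y)$ are more than $\epsilon/\sqrt n$ apart. A volume comparison gives
$$|Y|\le2\big(1+2\sqrt{2n}/\epsilon\big)^n\le2(1+2\sqrt N)^{4D}.$$
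So there is a maximal such $Y$. It satisfies $\log_2(2|Y|)\le C\Lambda$, and every context is within $3\epsilon$ of it.

*Step 3.* Apply Step 1 to $Y$, then to the points not yet covered, and so on. This produces a set $B$ of at most $4D\log_2(2|Y|)$ points. If $f,f'\in\mathcal F$ differ by at most $N^{-1/2}$ on $B$, then by (3) they differ by at most $2\epsilon+\sqrt{2n/N}\le3\epsilon$ on $Y$. They therefore differ by at most $9\epsilon$ on $\mathcal X$.

Partition $[-1,1]^B$ into at most $(3\sqrt N)^{|B|}$ cubes of side at most $N^{-1/2}$. Let $\mathcal G$ contain one function from each occupied cube. ∎

The variant is a form of Exp4 (Auer et al., 2002), with a quadratic update in the style of Catoni (2012). For $f\in\mathcal G$, let $x_t^f$ be the first context in $A_t$ that maximizes $f$.

> **Algorithm 3**
>
> Set $\lambda=\sqrt{\log(2|\mathcal G|)/(DT)}$ and $W_1(f)=1$ for all $f\in\mathcal G$. For $t=1,\dots,T$:
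>
> 1. Observe $A_t$. Let $q_t$ be the law of $x_t^f$ when $f$ is drawn with probability proportional to $W_t(f)$.
> 2. Draw $S=(x_1,\dots,x_{N-1})$ i.i.d. from $q_t$, and draw $i$ uniformly from $[N-1]$. Play $x_i$ and receive $r_t$.
> 3. For each $x$ in $A_t$, writing $b=b(x|S)$, set
> $$z_t(x)=\begin{cases}\lambda,&\lambda Nb^2\ge1,\\ \lambda\big[(N-1)\,\alpha_i(x|S)\,r_t+b+4\lambda Nb^2\big],&\text{otherwise.}\end{cases}$$
> 4. Set $W_{t+1}(f)=W_t(f)\big(1+z_t(x_t^f)+z_t(x_t^f)^2\big)$.

*Proof of Theorem 4.10.* Let $\mathbb E'$ denote expectation given the past, $A_t$ and $S$. By Lemma 5.1, the variable $(N-1)\alpha_i(x|S)r_t$ has $\mathbb E'$-mean within $b$ of $h(x)$. Its second moment is at most $2Nb^2$, because rewards have conditional second moment at most $2$.

In the second case of step 3 we have $b+4\lambda Nb^2\le5$, so $\mathbb E'z_t(x)^2\le\lambda^2(4Nb^2+50)$. Writing $z=z_t(x)$, we obtain
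$$\mathbb E'[z-z^2]\ge\lambda h(x)-50\lambda^2,\qquad\mathbb E'[z+z^2]\le\lambda\big(h(x)+2b+8\lambda Nb^2\big)+50\lambda^2.\tag{4}$$
Both inequalities also hold in the first case, since there $h(x)\le1\le h(x)+2\lambda Nb^2$.

For all real $z$ we have $z-z^2\le\log(1+z+z^2)$. Comparing the weight of one $f\in\mathcal G$ with the total weight gives
$$\sum_t\big[z_t(x_t^f)-z_t(x_t^f)^2\big]\le\log|\mathcal G|+\sum_t\mathbb E_{x\sim q_t}\big[z_t(x)+z_t(x)^2\big].$$

Given the past and $A_t$, the played context has law $q_t$, and (2) gives $\mathbb E_S\,\mathbb E_{x\sim q_t}b(x|S)^2\le D/N$. Take expectations, apply (4), and use $D\ge1$:
$$\mathbb E\sum_t\big[h(x_t^f)-h(x_{t,a_t})\big]\le\frac{\log|\mathcal G|}\lambda+2T\sqrt{D/N}+108\,\lambda DT .$$

Finally, choose $f\in\mathcal G$ uniformly within $9\epsilon$ of $h$. Then $h(x_t^f)$ is within $18\epsilon$ of the best reward in every menu. Therefore
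$$R_T\le92\,T\sqrt{D/N}+109\sqrt{DT\log(2|\mathcal G|)},$$
and Lemma C.1 completes the proof. ∎
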